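# Stable Mistake Bounds for `k-sets`: Instant Runoff and the Constant Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukhopadhyay, Sahoo and Sinha extended Cover's theorem to prediction with $k$-sets: a *stable* mistake bound is achievable exactly when its average is at least that of random guessing. The mistake count of the best fixed $k$-set need not be stable, so their theorem does not by itself bound the regret. We ask for the smallest regret that a stable mistake bound can certify, and we determine it for every alphabet size $N$, set size $k$ and horizon $T$. The optimal bound is unique. It is computed by an instant-runoff election in which the rounds vote for the symbols. Its regret is always less than $2\sqrt{kT}$, and equals $(2-o(1))\sqrt{kT}$ when $k$, $N/k$ and $T/k$ tend to infinity. Stability therefore never costs more than a constant factor over the minimax regret, and in this regime it costs a factor of at least $2-o(1)$. The proof also gives an explicit limit law for the tallies in a random instant-runoff election.

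## 1 INTRODUCTION

In the `k-sets` problem, an adversary fixes a sequence $y\in[N]^T$. At each round $t$, the learner names a random set $S_t$ of $k$ symbols, where $1\le k<N$, and then sees $y_t$. It makes a mistake if $y_t\notin S_t$. A function $f:[N]^T\to\mathbb R$ is an *achievable mistake bound* if some policy makes at most $f(y)$ mistakes in expectation on every $y$. The usual benchmark is the mistake count of the best fixed set,
$$L(y)=\min_{|S|=k}\sum_{t=1}^T \mathbb 1(y_t\notin S).$$

Let $y^{t\to i}$ denote $y$ with its $t$-th symbol replaced by $i$. A function $f$ is *stable* if, for all $y$, $t$ and $i$,
$$p_i(f;y,t):=\frac kN+\frac1N\sum_{j=1}^N f(y^{t\to j})-f(y^{t\to i})\ \in\ [0,1].\tag{1}$$
With $f=T\phi$, these are the two stability conditions of Mukhopadhyay, Sahoo and Sinha (2022). They do not depend on the order of the rounds, and they imply that changing one symbol changes $f$ by at most one. Those authors proved that a stable $f$ is achievable if and only if $\mathbb Ef(z)\ge T(1-k/N)$. Here and below, $z$ is uniform on $[N]^T$.

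For $N=2$, the benchmark $L$ is stable, and adding the right constant to it gives the minimax regret. This fails for larger alphabets. For $N=T=3$ and $k=1$, the sequences $121$, $122$ and $123$ have $L=1,1,2$, so (1) gives $p_3=-1/3$. Mukhopadhyay et al. identify stability as the main obstacle to applying their theorem. They suggest that a relaxation of the loss might help, and they obtain their regret bounds by other methods.

In this paper, we ask how good the best stable relaxation is. Define the *stable regret*
$$\mathcal R^{\rm st}=\inf\Big\{\max_y\big(f(y)-L(y)\big):\ f\text{ is stable and achievable}\Big\}.\tag{2}$$
Dropping the word "stable" gives the minimax regret $\mathcal R^*$. Table 1 compares our answer with the known bounds.

**Table 1: Regret bounds for the `k-sets` problem**

| Guarantee | Reference | Regret |
|---|---|---|
| `SAGE` with `Hedge` | Mukhopadhyay et al. (2022) | $\le\sqrt{2kT\ln(Ne/k)}$ |
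| Gradient ascent | Si Salem et al. (2023) | $\le\sqrt{kT}$ |
| Best stable bound, all $N,k,T$ | This paper | exact formula, $<2\sqrt{kT}$ |
| Best stable bound, $k,\frac Nk,\frac Tk\to\infty$ | This paper | $(2-o(1))\sqrt{kT}$ |

**Related work:** Cover (1966) characterized the achievable stable bounds for $N=2$. Rakhlin and Sridharan (2016) treated $k=1$ and any $N$, and Mukhopadhyay et al. (2022) treated every $k$. These theorems test a given stable bound, whereas (2) optimizes over all of them. The case $k=N-1$ is the experts problem with basis-vector losses, which Luo and Schapire (2014) solved exactly. Abernethy, Warmuth and Yellin (2008) expressed the value of a different prediction game through the expected length of a random walk.

Without stability, the order of the regret is known. Projected gradient ascent (Zinkevich, 2003) has regret $O(\sqrt{kT})$ (Paschos et al., 2019), and in fact at most $\sqrt{kT}$ (Si Salem et al., 2023). For $N\ge2k$, Bhattacharjee, Banerjee and Sinha (2020) proved a lower bound with leading term $\sqrt{kT/2\pi}$.

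We use several classical ideas from probability. The correspondence between extremal superharmonic functions and gambling problems goes back to Dubins and Savage (1965). Our constant comes from Brownian motion killed at a square-root boundary (Breiman, 1967; Uchiyama, 1980). Removing extreme particles at a prescribed rate leads to the inverse first-passage problem (Klump, 2023). Comparisons that alternate diffusion with truncation appear in De Masi et al. (2019). We prove the estimates we need directly.

**Our contributions:**

1. In Section 3, we solve (2) for all $N$, $k$ and $T$. The unique optimal bound is given by an instant-runoff election.
2. In Section 4, we prove that $\mathcal R^{\rm st}<2\sqrt{kT}$ and $\mathcal R^{\rm st}\le8\mathcal R^*$ for all parameters. We also give a polynomial-time policy that meets the optimal stable bound to within one mistake.
3. In Section 5, we prove that the constant $2$ is sharp. We then derive the limit law of the tallies in the election.

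### 1.1 Key Insights

Regard $y$ as $T$ dice with $N$ faces each. The condition $p_i\ge0$ says that rerolling a die lowers a stable function by at most $k/N$ on average. Hence the largest stable function below $L$ is governed by the fastest way to reroll the dice until they show at most $k$ faces. The fastest way is always to reroll a rarest face, which is what instant runoff does.

Now let the rolls arrive at Poisson times, so that the faces race against each other. At most $T/n$ faces can reach tally $n$, because there are only $T$ dice. Each face therefore follows a random walk that is killed so that its survival probability decays like $1/n$. The best such selection kills the walk when its lead falls below one standard deviation. The survivors then lead by two standard deviations on average.

## 2 PRELIMINARIES: STABLE BOUNDS AND REROLLING DICE

Let $\Delta_N^k=\{p\in[0,1]^N:\sum_ip_i=k\}$. For any $p\in\Delta_N^k$, the sampling scheme of Madow (1949) draws a $k$-set that contains each $i$ with probability $p_i$. We use the characterization of stable bounds in the following form.

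**Theorem 1 (Mukhopadhyay et al., 2022).** *Every achievable $f$ satisfies $\mathbb Ef(z)\ge T(1-k/N)$. If $f$ is stable and equality holds, then some policy makes exactly $f(y)$ mistakes in expectation on every $y$.*

**Proof:** Every policy makes $T(1-k/N)$ expected mistakes on $z$, which gives the first claim. For the second, put $f_t=\mathbb Ef(y_1,\dots,y_t,z_{t+1},\dots,z_T)$, and sample $S_t$ with the marginals
$$p_{ti}=\mathbb E\,p_i\big(f;(y_1,\dots,y_{t-1},z_t,\dots,z_T),t\big).\tag{3}$$
By (1), we have $p_t\in\Delta_N^k$. The probability of a mistake at round $t$ is $1-k/N+f_t-f_{t-1}$, and these terms sum to $f(y)$. $\square$

**The reroll game:** The dice start in position $y$. A move chooses one die and rolls it again, uniformly over $[N]$. The choice may depend on the past and on independent randomness. The game ends when $L=0$, that is, when at most $k$ faces are showing. Let $\rho(y)$ be the infimum of the expected number of moves. Fixing a best $k$-set and rerolling the dice outside it shows that
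$$\rho(y)\le\frac Nk\,L(y).\tag{4}$$

The *tally* of a face is the number of dice showing it. We write $\mathrm{top}_l(x)$ for the sum of the $l$ largest entries of a vector $x$, and we put $\mu=T/k$.

## 3 FUNDAMENTAL LIMITS OF STABLE MISTAKE BOUNDS

Consider an election in which the symbols are the candidates and round $t$ casts a ballot for $y_t$.

---
**Algorithm 1: Instant runoff with random transfers**

**Input:** $y\in[N]^T$.

1. Let the standing set be $B=[N]$. Assign ballot $t$ to candidate $y_t$.
2. For $m=N,N-1,\dots,k+1$:
   - Remove from $B$ a candidate with the smallest tally, breaking ties by index. Call this tally $V_m$.
   - Move each of its ballots to an independent uniform member of $B$.
3. Return the set of winners $W=B$.

---

Define
$$Q(y)=k\sum_{m=k+1}^N\frac{\mathbb E[V_m\mid y]}{m-1}.\tag{5}$$

**Theorem 2.** *The function $Q$ equals $(k/N)\rho$, and it is the pointwise largest stable function that is at most $L$. The infimum in (2) is attained by exactly one function, $f^*=Q+\mathcal R^{\rm st}$. Moreover,*
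$$\mathcal R^{\rm st}=k\sum_{m=k+1}^N\frac1{m-1}\Big(\frac Tm-\mathbb EV_m\Big),\tag{6}$$
*where the election is run on a uniformly random sequence.*

The proof has two phases. Phase-I uses majorization to show that instant runoff plays the reroll game optimally. Phase-II shows that the value of that game is the largest stable function below $L$. The details are in Section 7.1 of the supplementary material.

**Discussion:** By Theorem 1, $f^*$ is the exact expected mistake count of a policy. Hence $f^*/T$ takes values in $[0,1]$, and imposing that range, as Mukhopadhyay et al. do, leaves (2) unchanged.

Each term of (6) measures how far the eliminated candidate trails the average standing candidate. For $k=N-1$, there is one term and $Q=L$. Then (6) is the expected regret of every policy on a uniform sequence, so $\mathcal R^{\rm st}=\mathcal R^*$. This recovers the minimax values of Cover and of Luo and Schapire.

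## 4 A LEARNING POLICY FOR THE OPTIMAL STABLE BOUND

### 4.1 The Policy

We follow the `SAGE` framework of Mukhopadhyay et al., which first computes the marginals and then samples a set. The marginals are given by (3) with $f=f^*$, and we estimate them by simulating elections.

---
**Algorithm 2: `SAGE` with instant-runoff marginals**

At each round $t$:

1. For each $i\in[N]$, run Algorithm 1 on $NT^4$ independent copies of $(y_1,\dots,y_{t-1},i,z_{t+1},\dots,z_T)$. Let $\hat Q_i$ be the average of $k\sum_mV_m/(m-1)$ over these runs.
2. Let $\hat p_t$ be the Euclidean projection of $\big(\frac kN+\frac1N\sum_j\hat Q_j-\hat Q_i\big)_{i\in[N]}$ onto $\Delta_N^k$.
3. Draw $S_t$ from $\hat p_t$ by Madow's scheme.

---

Since $V_m\le T/m$, each simulated value lies in $[0,T]$. Centering and projection are nonexpansive, so $\mathbb E\|\hat p_t-p_t\|_2^2\le T^{-2}$. Algorithm 2 therefore runs in polynomial time and makes at most $f^*(y)+1$ mistakes in expectation. It is much slower than gradient ascent, and its purpose is to show that the optimal stable bound is tractable.

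### 4.2 Regret Bounds

**Theorem 3.** *For all $1\le k<N$ and $T\ge1$, we have $\mathcal R^{\rm st}<2\sqrt{kT}$.*

**Proof outline:** We embed the election in independent Poisson processes. For $n=\lfloor T/k\rfloor+1$, the stable regret equals the expected total time by which the winners reach tally $n$ ahead of schedule. We bound the distribution of these arrival times by the derivative of a gamma density, using induction on the tally. See Sections 7.2 and 7.3.

**Corollary 1.** *For all $1\le k<N$ and $T\ge1$, we have $\mathcal R^*\le\mathcal R^{\rm st}\le8\mathcal R^*$.*

The proof is in Section 7.4. Thus Theorem 1, applied to the right function, gives the optimal order of regret for all parameters. In particular, it removes the logarithmic factor in the `Hedge` bound of Table 1.

## 5 LOWER BOUNDS

In this section we consider the regime
$$k\to\infty,\qquad N/k\to\infty,\qquad T/k\to\infty,\tag{7}$$
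with no condition on the relative rates.

**Theorem 4.** *In the regime (7), we have $\mathcal R^{\rm st}/\sqrt{kT}\to2$.*

**Proof outline:** By Theorem 2, any strategy for the reroll game gives a lower bound on $\mathcal R^{\rm st}$. We test the faces at equally spaced times, with thresholds that a fraction $1/(j+1)$ of them pass through the $j$-th test. This keeps the number of dice in use below $T$ with high probability. A signed solution of the heat equation then bounds the lead of the survivors from below. See Section 7.5.

**Discussion:** Since $\mathcal R^*\le\sqrt{kT}$, Theorem 4 gives
$$\liminf\ \mathcal R^{\rm st}/\mathcal R^*\ge2$$
in the regime (7). The bound $L+\sqrt{kT}$ is achievable. Yet for each fixed $c<2$, eventually no achievable stable bound lies below $L+c\sqrt{kT}$. So no choice of relaxation lets Theorem 1 match gradient ascent in this regime.

Because the upper and lower bounds agree, the comparison in the proof of Theorem 3 must be asymptotically exact. This determines the shape of the election.

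**Theorem 5.** *Run Algorithm 1 on a uniformly random sequence, and let $X$ be the final tally of a uniformly chosen winner. In the regime (7),*
$$\frac{X-T/k}{\sqrt{T/k}}\ \Longrightarrow\ \xi-2,\qquad\text{where }\ \mathbb P(\xi>x)=x\,e^{(1-x^2)/2}\ \text{ for }x\ge1.$$

The proof is in Section 7.6. On a uniform sequence, Algorithm 1 has the law of ordinary instant-runoff voting by $T$ voters with independent uniform rankings. Theorem 5 therefore describes the last $k$ candidates in that model. The limit is not Gaussian, and its support starts at $-1$.

## 6 CONCLUSION

We identified the best stable mistake bound for the `k-sets` problem and showed that its regret has the sharp constant $2$. The largest possible ratio $\mathcal R^{\rm st}/\mathcal R^*$ lies between $2$ and $8$, and we have not determined it. It would also be interesting to evaluate the large-$T$ limit of (6) explicitly when $k$ or $N/k$ stays bounded.

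# Supplementary Material

## 7 Proofs and Derivations

### 7.1 Proof of Theorem 2

**Phase-I: Instant runoff is optimal in the reroll game.**

Let $\rho_n$ be the least expected value of the number of moves truncated at $n$. By symmetry, it is a symmetric function of the tally vector $x$. Dynamic programming gives $\rho_0=0$ and
$$\rho_{n+1}(x)=\mathbb 1\big(\mathrm{top}_k(x)<T\big)\Big(1+\min_{c:\,x_c>0}\bar\rho_n(x-e_c)\Big),\qquad \bar\rho_n(r):=\frac1N\sum_j\rho_n(r+e_j).\tag{8}$$

For nonnegative integer vectors with equal sums, write $x\succeq x'$ if $\mathrm{top}_l(x)\ge\mathrm{top}_l(x')$ for all $l$. A function is *Schur-concave* if it is nonincreasing in this order. The order is generated by permutations and by the transfers $r\mapsto r+e_a-e_b$ with $a\ne b$ and $r_a\ge r_b\ge1$ (Marshall et al., 2011).

We show by induction that $\rho_n$ is Schur-concave. Assume this for $n$, and let $r'=r+e_a-e_b$ be a transfer of $r$. For every $j$, the vector $r'+e_j$ is a transfer of $r+e_j$, except when $j=b$ and $r_a=r_b$. In that case it is a permutation of $r+e_j$. Hence $\bar\rho_n$ is Schur-concave.

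Let $x^-$ be obtained by subtracting one from a smallest positive entry of $x$. Then, for all $l$ and all $c$ with $x_c>0$,
$$\mathrm{top}_l(x^-)=\min\{\mathrm{top}_l(x),\,T-1\}\ \ge\ \mathrm{top}_l(x-e_c).$$
So $x^-$ attains the minimum in (8), and the map $x\mapsto x^-$ preserves the order. Both factors in (8) are therefore nonnegative and Schur-concave, which completes the induction.

It follows that any strategy that always rerolls a die showing a rarest face attains every $\rho_n$. By monotone convergence, it attains $\rho$.

Now implement each ballot transfer of Algorithm 1 by rerolling the corresponding die until it lands in $B$. The die being rolled either shows the face just eliminated or is alone on its face. In both cases it shows a rarest face. While such a die exists, all standing faces have positive tallies, so more than $k$ faces are showing. When Algorithm 1 ends, we have $L=0$. Thus Algorithm 1 is an optimal strategy. A transfer into $m-1$ standing faces takes $N/(m-1)$ rolls on average, and so $Q=(k/N)\rho$.

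**Phase-II: $Q$ is the largest stable function below $L$.**

By (4), we have $Q\le L$. Stability of $Q$ is equivalent to
$$\rho(y^{t\to i})\ \stackrel{(a)}{\le}\ 1+\frac1N\sum_j\rho(y^{t\to j})\ \stackrel{(b)}{\le}\ \rho(y^{t\to i})+\frac Nk .$$
Inequality (a) is trivial if $L(y^{t\to i})=0$. Otherwise it holds because the player may begin by rerolling die $t$.

For (b), start from $y^{t\to J}$ with $J$ uniform. Simulate an optimal strategy for the position $y^{t\to i}$, without showing it $J$. There are two cases.

1. The simulated strategy asks to reroll die $t$. The first time it does so, make no move and report $J$ as the outcome. The two positions agree from then on, and we have saved one move.
2. The simulated strategy finishes without asking. Then all its dice show faces in some $k$-set $S$, and $J$ is still uniform. Reroll die $t$ as long as it is outside $S$. This takes $N/k-1$ moves on average.

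In either case, the expected number of extra moves is at most $N/k-1$. This proves (b).

Next, let $f\le L$ be stable. Play optimally from $y$, let $Y_l$ be the position after $l$ moves, and let $\zeta$ be the number of moves. The condition $p_i\ge0$ says that $f(Y_l)+kl/N$, stopped at $\zeta$, is a submartingale. Its increments are bounded and $\mathbb E\zeta<\infty$. Since $f(Y_\zeta)\le L(Y_\zeta)=0$, optional stopping gives
$$f(y)\le\mathbb Ef(Y_\zeta)+\frac kN\,\mathbb E\zeta\le Q(y).$$

Finally, put $r^*=T(1-k/N)-\mathbb EQ(z)$. By Theorem 1, the stable function $Q+r^*$ is achievable, and it is at most $L+r^*$.

Conversely, let $f$ be stable and achievable, and put $r=\max(f-L)$. Then $f-r$ is stable and at most $L$, so $f\le Q+r$. Taking expectations and using Theorem 1 gives $r\ge r^*$. If $r=r^*$, the two sides of $f\le Q+r$ have the same mean, so they are equal. This proves that $\mathcal R^{\rm st}=r^*$ and that the optimizer is unique. Equation (6) follows from $\sum_{m=k+1}^N\frac1{m(m-1)}=\frac1k-\frac1N$. $\square$

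### 7.2 A Poisson Embedding

Let $P_1,\dots,P_N$ be independent Poisson processes of rate one, with joint filtration $(\mathcal F_s)$. Put $M_i(s)=P_i(s)-s$. A jump of $P_i$ represents a roll with outcome $i$.

An *elimination rule* is an adapted, shrinking set $B$ of standing faces with $|B|\ge k$, subject to one requirement. Whenever $\sum_{i\in B}P_i=T$ and $|B|>k$, the rule must immediately remove faces until this is no longer so. The rule finishes at the first time $\sigma$ at which $|B|=k$ and $\sum_{i\in B}P_i=T$. We call the final set $W$, and we regard its members as standing forever.

Up to time $\sigma$, the standing faces receive jumps at rate at least $k$, and they receive at most $NT$ jumps in total. Hence $\mathbb E\sigma<\infty$.

An elimination rule plays the reroll game as follows. The first $T$ rolls set up the uniform starting position. Each later roll is applied to the lowest-indexed die showing a face outside $B$. The tally of a standing face $i$ is then $P_i(s)$, so such a die exists until time $\sigma$. Algorithm 1 corresponds to the rule that removes a face only when required, and then removes one with the smallest tally.

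Let $\nu$ be the total number of rolls, including the first $T$. Then $\mathbb E\nu=N\,\mathbb E\sigma$. Also $\mathbb E\nu\ge T+\mathbb E\rho(z)$, with equality for instant runoff. Theorem 2 gives $\mathcal R^{\rm st}=T-\frac kN(T+\mathbb E\rho(z))$, and therefore
$$\mathcal R^{\rm st}\ \ge\ T-\frac kN\,\mathbb E\nu\ =\ T-k\,\mathbb E\sigma\ =\ \mathbb E\sum_{i\in W}M_i(\sigma),\tag{9}$$
again with equality for instant runoff. Since $\mathcal R^{\rm st}\ge0$ by (6), instant runoff satisfies $\mathbb E\nu\le NT/k$.

We will change the time at which the martingales are evaluated. Let $\theta$ be an integrable stopping time with $\{i\in W\}\in\mathcal F_{\sigma\wedge\theta}$. Optional stopping for $M_i(s)$ and $M_i(s)^2-s$ gives
$$\mathbb E[M_i(\sigma);\,i\in W]=\mathbb E[M_i(\theta);\,i\in W],\tag{10}$$
$$\mathbb E\big[(M_i(\sigma)-M_i(\theta))^2;\,i\in W\big]=\mathbb E\big[|\sigma-\theta|;\,i\in W\big].\tag{11}$$

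### 7.3 Proof of Theorem 3

Equation (6) gives $\mathcal R^{\rm st}\le T$, which settles the case $T<k$. Assume $\mu\ge1$, and use the instant-runoff rule.

**1. Reduction to arrival times:** Let $\Gamma_i(n)$ be the time of the $n$-th jump of $P_i$. Let $A_n$ be the set of faces $i$ that are standing just before $\Gamma_i(n)$. Then $W\subseteq A_{n+1}\subseteq A_n$, and $\{i\in A_n\}\in\mathcal F_{\Gamma_i(n)}$.

Suppose $A_n\ne W$, and consider the first elimination of a member of $A_n$. That face has tally at least $n$, and it has the smallest tally. So the standing set at that moment is exactly $A_n$, and its tallies are all at least $n$. These tallies sum to $T$, which gives $k<|A_n|\le T/n$. Consequently,
$$|A_n|\le T/n\ \ \text{for }n\le\mu,\qquad A_n=W\ \ \text{for }n>\mu.\tag{12}$$

For $n>\mu$, the event $\{i\in W\}$ lies in $\mathcal F_\sigma\cap\mathcal F_{\Gamma_i(n)}=\mathcal F_{\sigma\wedge\Gamma_i(n)}$. Hence (9) and (10) give
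$$\mathcal R^{\rm st}=\mathbb E\sum_{i\in W}\big(n-\Gamma_i(n)\big)\qquad\text{for }n>\mu.\tag{13}$$

Define $H_n(s)=\mathbb E\,|\{i\in A_n:\Gamma_i(n)\le s\}|$. The gap $\Gamma_i(n+1)-\Gamma_i(n)$ is a standard exponential variable independent of $\mathcal F_{\Gamma_i(n)}$. Since $A_{n+1}\subseteq A_n$, we obtain
$$H_{n+1}(s)\le\int_0^sH_n(u)\,e^{-(s-u)}\,du.\tag{14}$$

**2. The comparison function:** Put
$$q_n(s)=\frac{e^{-s}s^n}{n!},\qquad d_n(s)=q_n'(s)=q_n(s)\,\frac{n-s}{s},\qquad s_n=n-\sqrt n,\qquad c_0=\frac1{\sqrt{2\pi e}}.$$
For $n\ge1$, we have $d_{n+1}'=d_n-d_{n+1}$ and $d_{n+1}(0)=0$. Hence
$$d_{n+1}(s)=\int_0^sd_n(u)\,e^{-(s-u)}\,du.\tag{15}$$

Let $n\ge2$ and $x=n^{-1/2}$. Stirling's formula gives $q_n(s_n)=c_0\,x\,e^{-\varepsilon_n}$, where
$$\varepsilon_n=r_n+\frac x3+\frac{x^2}4+\frac{x^3}5+\cdots,\qquad 0<r_n<\frac{x^2}{12}.$$
Therefore
$$\frac x3\ \le\ \varepsilon_n\ \le\ \frac x3+\frac{x^2}3+\frac{x^3}{5(1-x)}.$$
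The right side is convex in $x$, vanishes at $0$, and is less than $0.40$ at $x=1/\sqrt3$. The concave function $\ln(1+x)$ vanishes at $0$ and exceeds $0.45$ at $x=1/\sqrt3$. So $\varepsilon_n\le\ln(1+x)$ for $n\ge3$. We have shown that
$$q_n(s_n)\le\frac{c_0}{\sqrt n}\,e^{-1/(3\sqrt n)}\quad(n\ge2),\qquad\quad q_n(s_n)\ge\frac{c_0}{\sqrt n+1}\quad(n\ge3).\tag{16}$$

Next, $d_n'(s)=q_n(s)\big((n-s)^2-n\big)/s^2$. For $n\ge2$ and $s\in[s_n,s_{n+1}]$, it follows that
$$d_n(s)\stackrel{(a)}{\ge}d_n(s_{n+1})\stackrel{(b)}{=}d_{n+1}(s_{n+1})=\frac{q_{n+1}(s_{n+1})}{\sqrt{n+1}-1}\stackrel{(c)}{\ge}\frac{c_0}{n}.\tag{17}$$
Here (a) holds because $d_n$ decreases on $[n-\sqrt n,\,n+\sqrt n]$, (b) holds because $d_{n+1}'(s_{n+1})=0$, and (c) follows from (16).

**3. Induction on the tally:** We claim that, for $2\le n\le\lfloor\mu\rfloor+1$,
$$H_n(s)\le\frac T{c_0}\,d_n(s)\qquad\text{for }0\le s\le s_n.\tag{18}$$

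For $n=2$, equations (12) and (14) give $H_2(s)\le Ts$. On $[0,s_2]\subset[0,0.6]$, we have $d_2(s)=se^{-s}(1-s/2)\ge0.38\,s\ge c_0s$. This proves the base case.

Suppose (18) holds for some $n$ with $2\le n\le\mu$. By (12), we have $H_n\le T/n$ everywhere. So (17) extends the inequality in (18) to all of $[0,s_{n+1}]$. Equations (14) and (15) now give (18) for $n+1$.

**4. Bounding the regret:** Take $n=\lfloor\mu\rfloor+1$. We have $n-\Gamma_i(n)\le\sqrt n+(s_n-\Gamma_i(n))^+$. Hence (13), (18) and (16) give
$$\frac{\mathcal R^{\rm st}}k\ \le\ \sqrt n+\frac1k\int_0^{s_n}H_n(s)\,ds\ \le\ \sqrt n+\frac\mu{c_0}\,q_n(s_n)\ \le\ \sqrt n+\frac\mu{\sqrt n}\,e^{-1/(3\sqrt n)}.$$
The last expression equals
$$2\sqrt\mu+\frac1{\sqrt n}\Big[(\sqrt n-\sqrt\mu)^2-\mu\big(1-e^{-1/(3\sqrt n)}\big)\Big].$$
Since $1\le n-1\le\mu<n$, the first term in the bracket is at most $(\sqrt2-1)^2<0.18$. By the inequality $1-e^{-u}\ge u/(1+u)$, the subtracted term is at least $(n-1)/(3\sqrt n+1)>0.19$. The bracket is negative, so $\mathcal R^{\rm st}<2k\sqrt\mu=2\sqrt{kT}$. $\square$

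### 7.4 Proof of Corollary 1

The inequality $\mathcal R^*\le\mathcal R^{\rm st}$ is immediate. For $k\le m\le N$, let $x$ be the tally vector of $T$ uniform draws from $[m]$, and put $U_m=\mathbb E\,\mathrm{top}_k(x)-kT/m$. No policy predicts more than $kT/m$ of these draws in expectation, so $\mathcal R^*\ge U_m$.

**1. The case $N\ge2k$:** Split $[2k]$ into $k$ pairs, and take the more frequent symbol of each pair. This gives $U_{2k}\ge\frac k2\,\mathbb E|D|$, where $D=x_1-x_2$. We have $\mathbb ED^2=\mu$ and $\mathbb ED^4\le\mu+3\mu^2$. By Hölder's inequality,
$$\mathbb E|D|\ge\frac{(\mathbb ED^2)^{3/2}}{(\mathbb ED^4)^{1/2}}\ge\frac\mu{\sqrt{1+3\mu}}\ge\frac12\min\{\mu,\sqrt\mu\}.$$
So $\mathcal R^*\ge\frac14\min\{T,\sqrt{kT}\}$. On the other hand, $\mathcal R^{\rm st}\le2\min\{T,\sqrt{kT}\}$.

**2. The case $N<2k$:** Run instant runoff, and continue the sequence of rolls after it ends. Let $C_l\in\mathbb R^N$ count the outcomes of the first $l$ rolls, with $l/N$ subtracted from each entry. Put $\kappa=\lceil\nu/T\rceil$. Then
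$$\mathcal R^{\rm st}\stackrel{(a)}{\le}\mathbb E\,\mathrm{top}_k(C_\nu)\stackrel{(b)}{\le}\mathbb E\,\mathrm{top}_k(C_{\kappa T})\stackrel{(c)}{\le}(\mathbb E\kappa)\,U_N\stackrel{(d)}{\le}3\mathcal R^*.$$
The steps are justified as follows.

1. Step (a) follows from (9), because the entries of $C_\nu$ on $W$ sum to $T-k\nu/N$.
2. Step (b) is Jensen's inequality, conditionally on the first $\nu$ rolls.
3. Step (c) uses the subadditivity of $\mathrm{top}_k$ and Wald's identity for blocks of $T$ rolls.
4. Step (d) uses $\mathbb E\kappa\le1+\mathbb E\nu/T\le1+N/k$. $\square$

### 7.5 Proof of Theorem 4

**Outline:** We first analyze a selection rule for one Gaussian random walk. We then apply the rule to the faces independently and use (9).

**1. Selecting a Gaussian walk:** Let $G_j$ be a random walk with standard normal steps and $G_0=0$. Choose thresholds $b_1,b_2,\dots$ successively so that the events
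$$E_j=\{G_1>b_1,\dots,G_j>b_j\}$$
have probability $1/(j+1)$. This is possible because $G_j$ has no atoms.

**Lemma 1.** *The conditional means $a_J=\mathbb E[G_J\mid E_J]$ satisfy $\liminf_{J\to\infty}a_J/\sqrt J\ge2$.*

**Proof:** Let $g_j$ be the centered normal density of variance $j$, and put $h_j(x)=\mathbb P(E_j,\,G_j>x)$. Then
$$h_0=\mathbb 1_{(-\infty,0)},\qquad h_j=\min\Big\{h_{j-1}*g_1,\ \frac1{j+1}\Big\}.\tag{19}$$

Fix $\gamma\in(0,1)$, and define $w>0$ by $\gamma w^2c_0=1-\gamma$. Let $\lambda$ be the symmetric triangular probability density on $[-2w,0]$, and set
$$u_0=\gamma\big(\mathbb 1_{[-w,0)}-\mathbb 1_{[-2w,-w)}\big),\qquad u_j=u_0*g_j=-\gamma w^2\,\lambda*g_j'.$$
The last equality holds because $u_0=-\gamma w^2\lambda'$ almost everywhere.

The first expression for $u_j$ gives $u_j\le\gamma$. Since $\max(-g_j')=c_0/j$, the second gives $ju_j\le1-\gamma$. Adding these inequalities shows that $u_j\le1/(j+1)$. We also have $u_0\le h_0$, so induction in (19) gives $h_j\ge u_j$ for all $j$.

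Let $F_J(x)=(J+1)\,h_J(x\sqrt J)=\mathbb P(G_J>x\sqrt J\mid E_J)$. As $J\to\infty$,
$$(J+1)\,u_J(x\sqrt J)\ \to\ (1-\gamma)\,x\,e^{(1-x^2)/2}.$$
The function $F_J$ does not depend on $\gamma$, so $\liminf F_J(x)\ge xe^{(1-x^2)/2}$ for $x\ge1$. Taking $x=1$ and using monotonicity shows that $F_J(x)\to1$ for every $x\le1$.

Equation (19) also gives $(j+1)h_j\ge(jh_{j-1})*g_1$, because the right side is at most one. By induction, $1-F_J(x)\le\mathbb P(G_1\le x)$. Now write
$$\frac{a_J}{\sqrt J}=\int_0^\infty F_J(x)\,dx-\int_{-\infty}^0\big(1-F_J(x)\big)\,dx.$$
The second integral tends to zero by dominated convergence. By Fatou's lemma, the first has lower limit at least $1+\int_1^\infty xe^{(1-x^2)/2}\,dx=2$. $\square$

**2. The elimination rule:** Fix $J\ge1$ and $\epsilon\in(0,1)$, and put
$$N'=\lceil(1+\epsilon)(J+1)k\rceil,\qquad\tau=(1-\epsilon)\,T/N'.$$
In the regime (7), we have $\tau\to\infty$ and $N'\to\infty$, and eventually $N'\le N$. For $0\le j\le J$, define
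$$B_j=\{i\le N':\ M_i(l\tau)>b_l\sqrt\tau\ \text{ for all }1\le l\le j\}.$$

The rule cuts the standing set to $B_j$ at time $j\tau$. At time $J\tau$, it then keeps the $k$ lowest-indexed members of $B_J$. It abandons this schedule if the standing tallies reach a total of $T$, or if a cut would leave fewer than $k$ faces. In that event, it immediately keeps the $k$ lowest-indexed standing faces.

In all cases, $W$ is determined by time $\sigma\wedge J\tau$. So (9) and (10) give
$$\mathcal R^{\rm st}\ge\mathbb E\sum_{i\in W}M_i(J\tau).\tag{20}$$

**3. The schedule is rarely abandoned:** The vector $(M_1(j\tau)/\sqrt\tau)_{j\le J}$ converges in law to $(G_j)_{j\le J}$, and its second moments are bounded. Hence
$$\mathbb P(1\in B_j)\to\frac1{j+1},\qquad\mathbb E\big[M_1(J\tau)/\sqrt\tau\ \big|\ 1\in B_J\big]\to a_J.\tag{21}$$

Under the schedule, the total of the standing tallies during $((j-1)\tau,\,j\tau]$ is at most $\Lambda_j=\sum_{i\in B_{j-1}}P_i(j\tau)$. The variable $\Lambda_j/(N'\tau)$ is an average of $N'$ independent, identically distributed terms with bounded second moments. Since $P_1(j\tau)/\tau\to j$ in $L^2$, their mean tends to $j\cdot\frac1j=1$.

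By Chebyshev's inequality, $\Lambda_j/T\to1-\epsilon$ in probability. Likewise, $|B_J|/k\to1+\epsilon$ in probability. So the event
$$\mathcal G=\{\Lambda_j<T\text{ for all }1\le j\le J\}\cap\{|B_J|\ge k\}$$
has probability tending to one. On $\mathcal G$, the schedule is completed.

**4. Lower bounding the regret:** Let $W'$ consist of the $k$ lowest-indexed members of $B_J$ when $|B_J|\ge k$, and let it be empty otherwise. The faces are independent, so conditioning on the set $B_J$ and using (21) gives
$$\mathbb E\sum_{i\in W'}M_i(J\tau)=k\,\mathbb P(|B_J|\ge k)\;\mathbb E[M_1(J\tau)\mid1\in B_J]=(a_J+o(1))\,k\sqrt\tau.$$
On $\mathcal G$, we have $W=W'$. By the Cauchy–Schwarz inequality, replacing $W$ by $W'$ in (20) changes its right side by at most
$$\sum_{i\le N'}\mathbb E\big[|M_i(J\tau)|;\,\mathcal G^c\big]\le N'\sqrt{J\tau\,\mathbb P(\mathcal G^c)}=o(k\sqrt\tau).$$
Therefore
$$\liminf\frac{\mathcal R^{\rm st}}{\sqrt{kT}}\ \ge\ \sqrt{\frac{1-\epsilon}{1+\epsilon}}\cdot\frac{a_J}{\sqrt{J+1}}.$$
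Let $\epsilon\to0$ and $J\to\infty$, and apply Lemma 1. Theorem 3 supplies the matching upper bound. $\square$

### 7.6 Proof of Theorem 5

Use the instant-runoff rule. Let $I$ be a uniform member of $W$, and put $n=\lfloor\mu\rfloor+1$. Since $X=P_I(\sigma)$, we have
$$X-\mu=M_I(\sigma)+(\sigma-\mu).\tag{22}$$

**1. The arrival time of a winner:** Put $Z=(n-\Gamma_I(n))/\sqrt n$. By (12) and (18), we have $\mathbb P(Z\ge x)\le\psi_n(x)$ for all $x\ge0$, where
$$\psi_n(x)=\begin{cases}1,&0\le x<1,\\ (\mu/c_0)\,d_n(n-x\sqrt n),&1\le x\le\sqrt n,\\ 0,&x>\sqrt n.\end{cases}$$
By Stirling's formula, $\psi_n(x)\to\mathbb P(\xi>x)$ for every $x\ge0$. By (16),
$$\int_0^\infty\psi_n(x)\,dx=1+\frac{\mu\,q_n(s_n)}{c_0\sqrt n}\le2.$$
Equation (13) and Theorem 4 give $\mathbb EZ\to2$. Consequently,
$$\int_0^\infty\big(\psi_n(x)-\mathbb P(Z\ge x)\big)\,dx+\mathbb EZ^-\ \le\ 2-\mathbb EZ\ \to\ 0.$$
The integrand is nonnegative, the tail of $Z$ is monotone, and the limiting tail is continuous. Hence $Z\Rightarrow\xi$, and $\mathbb E|Z|$ stays bounded.

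**2. Concentration of the finishing time:** Consider the Doob martingale of $k\nu/N$ as the rolls are revealed one at a time. After $l$ rolls, where $T\le l\le\nu$, its value is $kl/N$ plus the value of $Q$ at the current position. For $l<T$, its value is $kT/N+\mathbb E[Q(z)\mid z_1,\dots,z_l]$.

Since $Q$ is stable, (1) and (3) show that each increment up to roll $\nu$ has the form $k/N-p_j$. Here $j$ is the uniform outcome of the roll, and $p\in\Delta_N^k$ is determined by the earlier rolls. The conditional variance of an increment is thus at most $\frac1N\sum_jp_j^2\le k/N$. It follows that
$$\operatorname{Var}(k\nu/N)\le\frac kN\,\mathbb E\nu\le T.$$

Given the outcomes of the rolls, $\sigma$ is a sum of $\nu$ independent exponential variables of rate $N$. So
$$\operatorname{Var}(k\sigma)=\operatorname{Var}(k\nu/N)+\frac{k^2}{N^2}\,\mathbb E\nu\le2T,$$
that is, $\operatorname{Var}(\sigma)\le2\mu/k$. By (9) and Theorem 4, $\mathbb E(\mu-\sigma)=\mathcal R^{\rm st}/k=(2-o(1))\sqrt\mu$. Hence $(\sigma-\mu)/\sqrt\mu\to-2$ in $L^2$.

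**3. Combining the two limits:** Note that $M_I(\Gamma_I(n))=\sqrt n\,Z$. Apply (11) with $\theta=\Gamma_i(n)$, sum over $i$, and divide by $k$. This gives
$$\mathbb E\big(M_I(\sigma)-\sqrt n\,Z\big)^2=\mathbb E|\sigma-\Gamma_I(n)|\le\mathbb E|\sigma-n|+\sqrt n\,\mathbb E|Z|=O(\sqrt\mu).$$
Therefore $M_I(\sigma)/\sqrt\mu\Rightarrow\xi$. Substituting both limits into (22) yields $(X-\mu)/\sqrt\mu\Rightarrow\xi-2$. $\square$
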